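# A Short Proof of the Convergence of the First Order SQUAREM Schemes for Monotone Lipschitz Maps

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We give a short proof of the convergence result of Varadhan and Roland for the squared extrapolation schemes SqRRE1, SqMPE1 and SqHyb1. The map is assumed to be a monotone decreasing, $L$-Lipschitz self-map of a convex set, with a fixed point. The schemes converge linearly from every starting point if $L<1$. If $L>1$, they do so provided the steplengths stay above a threshold $\mu$ by a fixed margin. One chain of inequalities bounds all three steplengths. The quartic that controls the error turns out to be the mean of two fourth powers, so its analysis reduces to convexity. The proof also supplies a lower bound on the size of the steplength, which the original argument needs but omits. A separate short argument removes the margin at $\mu$.

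## 2 Introduction

Let $F$ map a convex set $\Omega\subset\mathbb R^p$ into itself, and suppose that we want to compute a fixed point $x^*$. A first order SQUAREM scheme evaluates $F$ twice in each cycle and extrapolates from the results with a single scalar steplength. Varadhan and Roland [8] proposed three such schemes for accelerating the EM algorithm. Their main theoretical result, in Section 5.5 of [8], is a global convergence theorem for monotone decreasing Lipschitz maps. (The numbered theorems and lemmas of [8] are drawn from earlier work.) Our purpose is to prove this result more simply, with the same error bound and the same threshold.

The one-step method behind SqRRE1 is usually attributed to Lemaréchal [2]; see also [1]. Raydan and Svaiter [4] introduced squaring for quadratic minimization, and Roland and Varadhan [6] carried it over to nonlinear maps; see also Roland's thesis [5]. A further steplength appears in [9]. Lepage-Saucier [3] proves linear convergence of squared and higher order schemes for symmetric positive definite linear systems, which is a different setting. The closest earlier proof that we know is the one in [8] itself. We have not consulted the full texts of [1, 2, 5, 6, 9].

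The proof in [8] locates the steplengths through four separate sign computations. It then expands the squared error into six terms, bounds them by a quartic $P$, and appeals to unspecified standard arguments for the shape of $P$. From that proof we keep the representation of the update as a convex combination, and the use of monotonicity to discard inner products. We replace the sign computations by one chain of inequalities, and the study of $P$ by the identity

$$
P(\alpha)=\tfrac12\Big[\big(1+(1-L)\alpha\big)^4+\big(1+(1+L)\alpha\big)^4\Big]. \tag{1}
$$

Section 4.1 contains the complete proof, which uses no result from the literature. The later sections are complements.

## 3 Background

### 3.1 Assumptions

Throughout, $\Omega\subset\mathbb R^p$ is convex, $F:\Omega\to\Omega$ has a fixed point $x^*$, and there is $L>0$ such that, for all $y,z\in\Omega$,

$$
\langle F(y)-F(z),\,y-z\rangle\le 0,\qquad \|F(y)-F(z)\|\le L\|y-z\|. \tag{2}
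$$

These inequalities are conditions (57) and (58) of [8]. The first, applied to two fixed points, shows that $x^*$ is unique.

### 3.2 The Squared Schemes

Write $F^2=F\circ F$. Starting from any $x_0\in\Omega$, set

$$
r_n=F(x_n)-x_n,\qquad v_n=F^2(x_n)-2F(x_n)+x_n,
$$

$$
x_{n+1}=x_n-2\alpha_n r_n+\alpha_n^2v_n. \tag{3}
$$

The iteration stops if $r_n=0$, since then $x_n=x^*$. Statements about cycle $n$ assume that it has not stopped. The schemes SqRRE1 and SqMPE1 use, respectively,

$$
\alpha_n^{RRE1}=\frac{\langle r_n,v_n\rangle}{\|v_n\|^2},\qquad
\alpha_n^{MPE1}=\frac{\|r_n\|^2}{\langle r_n,v_n\rangle}.
$$

The scheme SqHyb1 uses $w_n\alpha_n^{MPE1}+(1-w_n)\alpha_n^{RRE1}$, where $w_n=|\langle r_n,v_n\rangle|/(\|r_n\|\|v_n\|)\in[0,1]$.

We call a steplength *admissible* if it lies in the closed interval between $\alpha_n^{RRE1}$ and $\alpha_n^{MPE1}$. This covers all three schemes. It also covers the steplength $-\|r_n\|/\|v_n\|$ of [9], whose size is the geometric mean of the sizes of the two endpoints.

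The convergence polynomial of [8] is

$$
P(\alpha)=1+4\alpha+(6+6L^2)\alpha^2+(4+12L^2)\alpha^3+(1+6L^2+L^4)\alpha^4.
$$

Expanding Eq. 1 by the binomial theorem gives exactly these coefficients.

## 4 Convergence of the Squared Methods

### 4.1 The Theorem and Its Proof

**Theorem 4.1.** *Under the assumptions of Section 3.1, let $x_n$ be generated by Eq. 3 with admissible steplengths, and put $\delta=1/\max\{2,\,1+L^2\}$. Then the iteration is well defined, stays in $\Omega$, and satisfies*

$$
-1\le\alpha_n\le-\delta,\qquad \|x_{n+1}-x^*\|^2\le P(\alpha_n)\,\|x_n-x^*\|^2. \tag{4}
$$

- *If $L<1$, then $P(\alpha_n)\le(1+L^4)/2<1$ for all $n$, so $x_n\to x^*$ linearly.*
- *If $L>1$, the equation $P(\mu)=1$ has exactly one root $\mu\in(-1,0)$, and $P(\alpha_n)<1$ if and only if $\alpha_n>\mu$. If $\inf_n\alpha_n>\mu$, then $\sup_nP(\alpha_n)<1$, so $x_n\to x^*$ linearly.*

*Proof.* Fix a cycle with $x=x_n\in\Omega$, and drop the index $n$.

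*The steplength.* Let $s=F^2(x)-F(x)$, so that $v=s-r$. By Eq. 2, $c:=-\langle r,s\rangle\ge0$ and $\|s\|\le L\|r\|$. Therefore

$$
d:=-\langle r,v\rangle=\|r\|^2+c>0,\qquad \|v\|^2=\|r\|^2+\|s\|^2+2c\le d/\delta .
$$

Using the Cauchy–Schwarz inequality in the middle, we get

$$
\delta\le\frac{d}{\|v\|^2}\le\frac{\|r\|^2}{d}\le1. \tag{5}
$$

The two fractions are $-\alpha^{RRE1}$ and $-\alpha^{MPE1}$, so $-1\le\alpha\le-\delta$.

*The error.* Put $a=1+\alpha$ and $b=-\alpha$. Then $x_{n+1}=a^2x+2abF(x)+b^2F^2(x)$ is a convex combination, and so lies in $\Omega$. Let $e,f,g$ be the vectors $x-x^*$, $F(x)-x^*$, $F^2(x)-x^*$, each divided by $\|x-x^*\|$. Eq. 2 with $z=x^*$ gives

$$
\|e\|=1,\quad \|f\|\le L,\quad \|g\|\le L^2,\quad \langle e,f\rangle\le0,\quad\langle g,f\rangle\le0. \tag{6}
$$

Thus $\langle a^2e+b^2g,\,f\rangle\le0$, and

$$
\begin{aligned}
\|a^2e+2abf+b^2g\|^2&\le\|a^2e+b^2g\|^2+\|2abf\|^2\\
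&\le(a^2+b^2L^2)^2+(2abL)^2\\
&=\tfrac12\big[(a+bL)^4+(a-bL)^4\big]=P(\alpha).
\end{aligned} \tag{7}
$$

This proves Eq. 4.

*The rate.* By Eq. 1, $P$ is strictly convex, with $P(0)=1$, $P'(0)=4$ and $P(-1)=L^4$. Hence the chord slope $\varphi(\alpha)=(P(\alpha)-1)/\alpha$ increases strictly and continuously on $[-1,0)$, from $1-L^4$ towards $4$. If $\nu\in[-1,0)$ satisfies $\varphi(\nu)>0$ and $\alpha_n\ge\nu$, then

$$
P(\alpha_n)=1-|\alpha_n|\,\varphi(\alpha_n)\le1-\delta\,\varphi(\nu)<1. \tag{8}
$$

For $L<1$, take $\nu=-1$. For $L>1$, the slope $\varphi$ has exactly one zero $\mu$, and it is positive precisely to the right of $\mu$; take $\nu=\inf_n\alpha_n$. $\square$

Theorem 4.1 makes the statement in [8] precise in two places. First, the value $\alpha_n=-1$, excluded there, does occur (Section 5). Second, the conclusion in [8] is a uniform bound $M_n<M<1$, where $M_n^2=P(\alpha_n)$. For $L>1$ such a bound is equivalent to $\inf_n\alpha_n>\mu$, because $P(\mu)=1$.

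### 4.2 Contractions Without the Polynomial

For $L<1$, convergence does not require $P$ at all. Eq. 5 gives $1/2\le b\le1$, and the triangle inequality finishes the proof:

$$
\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|}\le a^2+2abL+b^2L^2=(a+bL)^2\le\Big(\frac{1+L}{2}\Big)^2. \tag{9}
$$

The same line handles the composite scheme COMP1 (Eq. 49 of [8]), which is not analysed there. Let $(a,b)$ and $(a',b')$ correspond to its two steplengths, $\alpha_n^{RRE1}$ and $\alpha_n^{MPE1}$. Its update is $aa'x+(ab'+a'b)F(x)+bb'F^2(x)$. Under the assumptions of Section 3.1 with $L<1$, its error ratio is therefore at most $(a+bL)(a'+b'L)\le((1+L)/2)^2$.

### 4.3 Steplengths at the Threshold

The discussion of Figure 1 in [8] can be read as promising convergence whenever every $\alpha_n$ exceeds $\mu$, with no margin. Eq. 4 alone does not give this, since $\prod_nP(\alpha_n)$ need not vanish when $\alpha_n\to\mu$. The stronger statement is nevertheless true.

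**Theorem 4.2.** *In the setting of Theorem 4.1, suppose that $L>1$ and $\alpha_n\ge\mu$ for all $n$. Then $\|x_{n+1}-x^*\|\le M\|x_n-x^*\|$ for some $M<1$ depending only on $L$ and $p$.*

*Proof.* Keep the notation above. Let $m=(x+F(x))/2\in\Omega$ and $h=(F(m)-x^*)/\|x-x^*\|$. Comparing $m$ with $x$, $F(x)$ and $x^*$ in Eq. 2 gives

$$
\|h-f\|\le\tfrac L2\|e-f\|,\qquad \|h-g\|\le\tfrac L2\|e-f\|,\qquad \langle h,e+f\rangle\le0. \tag{10}
$$

The tuples $(\alpha,e,f,g,h)$ satisfying $\mu\le\alpha\le-\delta$ and Eqs. 6 and 10 form a compact set $K$. Eq. 7 used only Eq. 6, so on $K$ we have

$$
N:=\|a^2e+2abf+b^2g\|^2\le P(\alpha)\le1 .
$$

By compactness, it suffices to show that $N\ne1$ on $K$.

Suppose that $N=1$. Then both inequalities in Eq. 7 are equalities. Since $a,b>0$, this forces $\langle e,f\rangle=0$, $\|f\|=L$ and $g=L^2e$. It follows that $\|f-g\|=L\|e-f\|$, so the first two conditions in Eq. 10 force $h=(f+g)/2$. But then $\langle h,e+f\rangle=L^2>0$, contradicting the third. $\square$

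The midpoint is useful because the monotonicity and Lipschitz inequalities on a finite set of points need not capture all the consequences of Eq. 2. Ryu, Taylor, Bergeling and Giselsson [7, Proposition 3] exhibit this phenomenon, also by examining a midpoint.

## 5 A Test Problem

Let $\Omega=\mathbb R^2$ and $F(x)=LJx$, where $J$ is the rotation through a right angle. Eq. 2 holds, and $x^*=0$. Here $s=LJr$ is orthogonal to $r$, so

$$
\alpha_n^{MPE1}=-1,\qquad \alpha_n^{RRE1}=-\frac1{1+L^2}.
$$

For $L\ge1$, both steplength bounds in Eq. 4 are therefore attained. Moreover, SqMPE1 gives $x_{n+1}=-L^2x_n$. Thus the unconditional conclusion for $L<1$ cannot be extended to any $L\ge1$.

The example also determines when the steplength condition for $L>1$ can be met. Writing $y=L^2$, we find

$$
P(-\delta)-1=\frac{2y^3-5y^2-4y-1}{(1+y)^4}.
$$

The numerator divided by $y^3$ is increasing in $y$, so it changes sign once, at $L=L_0\approx1.78$. For $1<L<L_0$ we have $-\delta>\mu$, and SqRRE1 satisfies the condition in this example. For $L>L_0$ we have $-\delta<\mu$, and by Eq. 4 no admissible steplength satisfies it, whatever the map.

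## 6 Discussion

The central estimate, Eq. 7, is that of [8], regrouped. The simplification lies in the steps on either side of it.

Eq. 5 treats all the steplengths together, and it gives $|\alpha_n|\ge\delta$. The argument in [8] establishes no such bound. It needs one for its uniform rate, even when $L<1$, because $P(0)=1$.

Eq. 1 removes the need to study a quartic. The two terms in it are the factors by which one cycle with steplength $\alpha$ multiplies the squared error for the scalar maps $x\mapsto Lx$ and $x\mapsto-Lx$. The shape of $P$ asserted in [8], decreasing and then increasing on $(-1,0)$, follows from strict convexity and $P'(-1)=-4L^4<0<P'(0)$.

After Eq. 5, the proof of Theorem 4.1 uses only that the steplengths lie in $[-1,0)$ and are bounded away from zero. For every $L>1$, including $L>L_0$, it therefore gives linear convergence for damped steplengths kept in a compact subinterval of $(\mu,0)$.

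The monotonicity assumption is as restrictive here as in [8]. It fails if the Jacobian of $F$ at an interior fixed point has a positive eigenvalue, which is the usual situation for an EM map. We make no claim about that case.

## 7 Summary and Conclusions

For monotone decreasing $L$-Lipschitz self-maps of a convex set with a fixed point, the convergence theorem of Varadhan and Roland follows from three displayed estimates, Eqs. 5, 7 and 8. When $L<1$, Eqs. 5 and 9 already give global linear convergence, with factor $((1+L)/2)^2$. When $L>1$, linear convergence holds whenever the admissible steplengths satisfy $\alpha_n\ge\mu$, a condition that they can meet only for $L\le L_0\approx1.78$.
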